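# Certifying a Product Version Space of Three-Valued Causal Models Takes Θ((log C / log log C)²) Unrestricted Interventions in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner certifies a causal model by intervening until all surviving candidates answer every intervention alike. If the candidates form $C$ equivalence classes and the target is binary, Khanzadeh et al. (2026) show that $\lceil\log_2C\rceil$ interventions are necessary, while their upper bound is linear in the number of candidates. We determine how far these bounds can be improved for deterministic models on a known graph, when unknown table entries vary independently and every variable can be set.

If each entry has at most $s$ possible values, $O(s(\log C/\log\log C)^2)$ interventions suffice, whatever the size, depth and in-degree of the graph. For fixed $s$ this is optimal: three-valued models of in-degree two can require that many, even from a learner told the truth. For Boolean models of bounded in-degree, a learner told the truth needs only $O(\log C)$ interventions, yet one that is not told can need $\omega(\log C)$. If $C$ instead counts only the classes distinguished within a fixed cost radius, certifying that radius can require $C-1$. All bounds count interventions, not computation.

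## 1 Introduction

Causal models that fit the same observations can respond differently to intervention. Khanzadeh et al. (2026) address this with *Interventional Separation Selection* (ISS), which runs interventions that split the surviving candidates and stops when none is left. If the truth was a candidate, every survivor then agrees with it.

Their Theorem 3 bounds the length of this process. With a binary target, every learner needs $\lceil\log_2C\rceil$ interventions in the worst case, where $C$ counts the candidates up to interventional equivalence. ISS needs at most $|V_0|-1$, where $V_0$ is the set of candidates. The gap is at least exponential, and in their Boolean MNIST study ISS meets the lower bound.

For arbitrary sets of candidates, no bound in terms of $C$ improves on $C-1$. The candidates left by observation have more structure: each unobserved table entry can be filled in independently of the others. We therefore ask:

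> *When the unknown entries vary independently, how many interventions does it take to certify one of $C$ classes?*

**Contributions.** We assume a known graph, deterministic finite-valued mechanisms, exact answers, one binary target and a truth among the candidates.

- With unrestricted interventions and at most $s$ values per entry, $6sk^2$ interventions suffice whenever $k^k>C$ (Theorem 1).
- A three-valued example with at most $(k+1)^{3k}$ classes needs $k^2$ (Theorem 2). The worst case for three-valued models is thus $\Theta((\log C/\log\log C)^2)$.
- For Boolean models of bounded in-degree, a learner told the truth needs $O(\log C)$ interventions. Otherwise $\log_2C$ can be too small by an unbounded factor (Theorem 3). We do not determine the exact Boolean worst case.
- Counting only the classes distinguished within a fixed radius gives no bound better than their number minus one (Proposition 1).

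## 2 Related Work

**Certification and experimental design.** We use the stopping rule and cost model of Khanzadeh et al. (2026). Eslami (2026) bounds disagreement-driven selection by a logarithmic number of rounds when each round removes a fixed fraction of the candidates. We assume no such balance, and Theorem 2 shows that it can fail.

**Learning by value injection.** Setting internal wires of a circuit and reading its output is the query model of Angluin et al. (2009), extended to larger alphabets by Angluin et al. (2008). Their bounds depend on structural parameters such as size, fan-in and depth, whereas ours depend on the number of classes. We borrow two ideas from them: examining gates from the output backward, and the test paths used in Theorem 3(a).

**Query learning and teaching.** For a general class with extended teaching dimension $E\ge2$, the optimal number of membership queries lies between $\max(E,\log_2C)$ and $2(E/\log_2E)\log_2C$. The upper bound is tight in general (Moshkov, 1982; Hegedűs, 1995; see Bshouty and Makhoul, 2018). Our algorithm uses their majority-vote idea, but Theorem 1 does not follow from their inequality: even given $E=O(k^2)$, it yields only $O(k^3)$. The worst-case cost of a learner told the truth is the teaching dimension (Goldman and Kearns, 1995).

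**Tightness of counting bounds.** Fredman (1976) asked how good the counting bound is for sorting. It is tight up to a constant for sorting under a partial order (Kahn and Saks, 1984) and for identifying an ideal of a poset (Linial and Saks, 1985). For causal certification we find a nearly quadratic gap.

## 3 Interventional Classes and the Counting Bound

**Product version spaces.** The variables $X_1,\dots,X_n$ have finite domains and are topologically ordered in a known acyclic graph. The target $X_n$ is Boolean. The exogenous context is fixed and absorbed into the mechanisms.

A *cell* $e=(j,z)$ is a variable together with an assignment $z$ to its parents. A model $P$ gives each cell a value $P(e)$. Each cell has a nonempty set $\Theta_e$ of possible values, and
$$V_0=\prod_e\Theta_e,\qquad |\Theta_e|\le s,\qquad s\ge2 .$$
A cell is *open* if $|\Theta_e|>1$. The run without intervention reads no open cell, so all models share the observed state. Boolean product spaces have the form of Proposition 2 of Khanzadeh et al. (2026). Larger domains give a finite analogue of the box in their continuous study.

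**Queries and cost.** A query $q$ sets some variables to constants and leaves the rest *free*. Its answer $A_P(q)$ is the resulting value of $X_n$. We write $q[j\leftarrow v]$ for $q$ with $X_j$ also set to $v$.

The cost of $q$ is the number of variables it sets to a value other than the observed one. Let $C_R$ count the classes of models that agree on all queries of cost at most $R$. Unless a query family is specified, all queries are allowed and $C=C_n$.

**Definition 1 (Certification complexity).** A set of answered queries *certifies* a family $\mathcal Q$ if all models consistent with the answers agree on $\mathcal Q$. Let $T$ be the least worst-case number of queries with which a deterministic adaptive learner certifies all queries. Let $T_{\rm told}$ be the same quantity for a learner that knows the truth $P^\star\in V_0$ in advance.

Thus $T_{\rm told}\le T$ and $\lceil\log_2C\rceil\le T\le C-1$.

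**The existing rules can take $C-1$ steps.** Take a root $X_0=0$ and a chain $X_j=b_j\wedge X_{j-1}$ with unknown bits $b_1,\dots,b_m$. A class is determined by the last zero bit, so $C=m+1$, and binary search is optimal.

Every separating query is equivalent to one of cost 1, and the most even split of the *models* tests only the last undetermined bit. When all bits are 1, both the minimum-cost rule with balanced tie-breaking and the information-per-cost rule of Khanzadeh et al. take $m$ steps. Our rule counts classes instead.

## 4 The Certificate, and Making It Short

**Definition 2 (Closed family).** A query family $\mathcal Q$ is *closed* if, whenever $q\in\mathcal Q$ has first free variable $X_j$, every $q[j\leftarrow v]$ is in $\mathcal Q$. The family of all queries is closed.

**Theorem 1 (Short certificates).** *Let a product version space have $C$ classes with respect to a closed family $\mathcal Q$. Let $k\ge2$ be an integer with $k^k>C$. Then Algorithm 1 certifies $\mathcal Q$ with at most $6sk^2$ queries from $\mathcal Q$. In particular,*
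$$T=O\big(s(\log C/\log\log C)^2\big).$$

All proofs appear in Appendix A.

**Reading from the target backward.** List the cells as $e_1,\dots,e_m$ in non-increasing order of their variables, starting with those of $X_n$. The first free variable of a query has all its parents set, so the query determines which cell it reads. Call the index of that cell the *start* of the query, or 0 if no variable is free.

Let $\mathcal Q^t$ consist of the queries in $\mathcal Q$ with start at most $t$. Write $P\sim_tP'$ if $P$ and $P'$ agree on $\mathcal Q^t$. All models are $\sim_0$-equivalent, and $\sim_m$ is agreement on $\mathcal Q$.

**Lemma 1 (Splicing).** *If $P\sim_tP'$ and the two models coincide on $e_{t+1},\dots,e_b$, then $P\sim_bP'$. Hence each $\sim_t$-class splits into at most $s$ classes of $\sim_{t+1}$.*

**Definition 3 (Checks).** A *check* of the block $(a,b]$ for $P$ is a set $W\subseteq\mathcal Q^b$ such that every $P'\sim_aP$ agreeing with $P$ on $W$ satisfies $P'\sim_bP$. Let $\tau_P(a,b)$ be the least size of a check.

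This number depends only on the $\sim_b$-class of $P$. By Lemma 1,
$$\tau_P(a,a)=0,\qquad \tau_P(a,b+1)\le\tau_P(a,b)+s-1. \tag{1}$$

**Lemma 2 (Expensive blocks multiply).** *If some model $P$ has $k$ disjoint blocks with $\tau_P\ge(s+1)k$, then $C\ge k^k$.*

The learner can therefore afford to check every expensive block of the truth. All its other work sharply reduces the number of surviving classes.

**Algorithm 1 (Certification by blocks).** Put $\gamma=(\ln k)/k$ and $h=(s+1)k$. Discard inconsistent classes after each round. While $N\ge2$ classes survive, play this round:

1. If some query receives each answer from at least $\gamma N$ surviving classes, run it and end the round.
2. Otherwise, let $U_t$ be the set of surviving classes that give the majority answer to every query in $\mathcal Q^t$. Take the least $t$ with $|U_t|\le\gamma N$, and a model $P$ from a class in $U_{t-1}$. Let $a$ be the largest index for which all survivors are $\sim_a$-equivalent.
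3. If $\tau_P(a,b)\ge h$ for some $a<b<t$, take the least such $b$. Run a smallest check of $(a,b]$ for $P$ and end the round.
4. Otherwise, run a smallest check of $(a,t-1]$ for $P$. For each $\sim_t$-class inside the $\sim_{t-1}$-class of $P$, also run one query of $\mathcal Q^t$ on which it gives the minority answer, if one exists.

Queries that separate no survivors can be skipped, so this is a query rule for ISS.

**Bounded radius.** Let $w$ be the maximum over $j$ of the number of variables among $X_1,\dots,X_j$ that have a child after $X_j$.

**Corollary 1 (Certifying a radius).** *If $k\ge2$ and $k^k>C_{R+w}$, then $6sk^2$ queries of cost at most $R+w$ certify all queries of cost at most $R$.*

## 5 Examples: Where the Counting Bound Fails

**Result 1: three values make Theorem 1 tight.**

**Theorem 2 (Quadratic gap).** *For every $k\ge2$ there is a product version space with $O(k^2)$ variables, domains of size at most 3, in-degree at most 2 and $s=2$, such that*
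$$C\le(k+1)^{3k}\qquad\text{and}\qquad T\ge T_{\rm told}\ge k^2 .$$
*Even certifying the queries of cost at most 2 requires $k^2$ queries, of any cost.*

The example has $k^2$ possible faults, each needing its own query. Two faults in one segment of the model hide part of what lies upstream, which keeps the number of classes small.

**Corollary 2 (Worst case).** *Among product version spaces with domains of size at most 3 and at most $C$ classes, the maxima of $T$ and of $T_{\rm told}$ are both $\Theta((\log C/\log\log C)^2)$.*

**Result 2: Boolean models are cheap to verify but can be harder to identify.**

**Theorem 3 (Boolean variables).**

*(a) Every Boolean product version space of in-degree at most $d$ has $T_{\rm told}\le(2^d+2)\log_2C$.*

*(b) For every integer $D\ge4$ there is one of in-degree at most 5 with $\log_2C\le D^D\log_2(D+1)$ and $T\ge D^{D+1}/5$. Along this family,*
$$T=\Omega\!\left(\log C\cdot\frac{\log\log C}{(\log\log\log C)^2}\right).$$

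By (a), the bound on $T_{\rm told}$ in Theorem 2 needs a third value. By (b), the bound $\lceil\log_2C\rceil$ cannot be achieved within a constant factor even in the original Boolean setting.

**Result 3: local classes do not suffice.**

**Proposition 1 (Fixed radius).** *For all integers $R,m\ge1$ there is a Boolean product version space of in-degree at most 3 with $C_R=m+1$ in which certifying the queries of cost at most $R$ requires $m$ queries. This holds even if the learner is told the truth and may use queries of any cost.*

Thus $C_{R+w}$ cannot be replaced by $C_R$ in Corollary 1.

## 6 Discussion and Conclusion

When unknown entries vary independently and interventions are unrestricted, the number of classes controls the length of a certificate. For fixed $s$, the linear upper bound improves to $(\log C/\log\log C)^2$ and no further. The proof rests on one property of interventions: the effect of any upstream change of mechanism on a given run can be reproduced by setting variables. This lets changes that are hard to detect be combined into many distinct classes.

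**Limitations.** Algorithm 1 counts classes and finds smallest checks, and we give no efficient implementation. Noisy answers and misspecified classes are not treated. For Boolean variables, the worst case of $T$ remains open between Theorem 3(b) and Theorem 1.

## A Proofs

### A.1 Proof of Lemma 1

A run reads cells in decreasing order of index, beginning with its start. Answers on $\mathcal Q^t$ therefore depend only on $e_1,\dots,e_t$.

For a model $M$ and $q\in\mathcal Q$, define the *truncation* $q|^M_t$ as follows. While the start exceeds $t$, set the first free variable to the value that $M$ gives it. Closure implies $q|^M_t\in\mathcal Q^t$, and
$$A_M(q)=A_M(q|^M_t). \tag{2}$$
If $q\in\mathcal Q^b$, the truncation depends on $M$ only through $e_{t+1},\dots,e_b$.

Under the hypotheses, each $q\in\mathcal Q^b$ has the same truncation for $P$ and $P'$, and they answer it alike. So $P\sim_bP'$ by (2). Taking $b=t+1$ gives the second claim. ∎

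### A.2 Proof of Lemma 2

Process the blocks from the largest indices to the smallest, making one of $k$ choices in each. Maintain a model $M$, initially $P$, and a set $H$ of *held* queries, initially empty. Each step will change $M$ only inside the current block, preserve its answers on $H$, and add two queries to $H$.

**The choices.** At the block $(a,b]$, the model $M$ still coincides with $P$ on $e_1,\dots,e_b$. Put $H'=\{q|^M_b:q\in H\}$, so $|H'|\le2k$. Call $t\in(a,b]$ *available* if some model $P'$ agrees with $P$ on $H'$ and satisfies
$$P'\sim_{t-1}P,\qquad P'\not\sim_tP .$$

For each available $t$, take at most $s-1$ queries of $\mathcal Q^t$ that separate $P$ from the other $\sim_t$-classes in its $\sim_{t-1}$-class. Together with $H'$ these form a check of $(a,b]$. Indeed, suppose $P'\sim_aP$ agrees with $P$ on $H'$ but $P'\not\sim_bP$. The least $t$ with $P'\not\sim_tP$ is then available, and one of its queries separates $P'$ from $P$.

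If $x$ indices are available, we obtain $(s+1)k\le2k+(s-1)x$, so $x\ge k$. Fix $k$ available indices and a witness for each. Choose one index $t$, with witness $P'$.

**The update.** Obtain $M'$ from $M$ by copying the values of $P'$ on $e_t,\dots,e_b$. Since $V_0$ is a product, $M'\in V_0$. We have $M'\sim_{t-1}P\sim_{t-1}P'$, so $M'\sim_bP'$ by Lemma 1.

For $q\in H$, put $\bar q=q|^M_b=q|^{M'}_b$. Then
$$A_{M'}(q)=A_{M'}(\bar q)=A_{P'}(\bar q)=A_P(\bar q)=A_M(\bar q)=A_M(q).$$
Thus the held answers are preserved.

Some query $q_t$ with start exactly $t$ separates $P$ and $P'$. Let $X_j$ be its first free variable, and add to $H$ the queries
$$q^0=q_t[j\leftarrow P(e_t)],\qquad q^1=q_t[j\leftarrow P'(e_t)].$$
Both lie in $\mathcal Q^{t-1}$, so
$$A_{M'}(q^0)=A_P(q_t)\ne A_{P'}(q_t)=A_{M'}(q^1).$$
Continue with $M'$ in place of $M$.

**The final models are inequivalent.** Suppose two sequences of choices first differ in a block where they choose $t<t'$. Let $F$ and $F'$ be their final models, and let $P',q_t,q^0,q^1$ belong to the choice $t$.

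Then $F(e_t)=P'(e_t)$ and $F'(e_t)=P(e_t)$. Since $F$ preserves its held answers,
$$A_F(q_t)=A_F(q^1)\ne A_F(q^0),\qquad\text{whereas}\qquad A_{F'}(q_t)=A_{F'}(q^0).$$
So $q_t$ or $q^0$ separates $F$ from $F'$. There are $k^k$ sequences. ∎

### A.3 Proof of Theorem 1

**The algorithm is well defined.** Note that $\gamma<1/2$. If step 1 does not apply, every minority has fewer than $\gamma N$ classes. Some query separates two survivors, so $\gamma N>1$.

Since $|U_0|=N$ and $|U_m|\le1$, the index $t\ge1$ exists and $U_{t-1}$ is nonempty. Also $|U_a|=N$, so $a\le t-1$. By (1) and Lemma 1, steps 3 and 4 each use at most $h+s-1$ queries.

**Counting rounds.** The model $P$ gives the majority answer to every query in the check that is run. The truth always survives, and $\ln C<k\ln k$. There are three kinds of rounds.

- *Step 1.* Such a round multiplies $N$ by at most $1-\gamma$. There are at most $(\ln C)/\gamma<k^2$ of them.
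- *Step 4, or step 3 with a minority answer.* A minority answer leaves fewer than $\gamma N$ classes. If step 4 receives only majority answers, all survivors are $\sim_{t-1}$-equivalent to $P$, and the additional queries force them into $U_t$. Either way $N$ is multiplied by at most $\gamma\le k^{-1/2}$. There are fewer than $2k$ such rounds.
- *Step 3 with only majority answers.* All survivors are now $\sim_b$-equivalent to $P$. Hence $\tau_{P^\star}(a,b)\ge h$, and the value of $a$ in later rounds is at least $b$. These rounds yield disjoint expensive blocks of $P^\star$. By Lemma 2 there are fewer than $k$.

Since $k,s\ge2$, the number of queries is at most
$$k^2+3k\big((s+1)k+s-1\big)\le(4.5s+2.5)k^2\le6sk^2 .$$
The least $k$ with $k^k>C$ is $O(\log C/\log\log C)$. ∎

### A.4 Proof of Corollary 1

Let $\mathcal Q$ contain every query that, for some $0\le j\le n$, sets all of $X_1,\dots,X_j$ and has cost at most $R$ on the other variables. This family is closed and contains every query of cost at most $R$.

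Queries with $j=n$ separate nothing. For $j<n$, reset to its observed value each of $X_1,\dots,X_j$ that has no child after $X_j$. This changes no answer and leaves cost at most $R+w$. So $\mathcal Q$ has at most $C_{R+w}$ classes, and each of its separating queries can be run at cost at most $R+w$. Apply Theorem 1. ∎

### A.5 Proof of Theorem 2 and Corollary 2

**Construction.** Take Boolean roots $E_1,\dots,E_k$ of value 0. Take a chain of $\{0,1,2\}$-valued variables that begins with a root of value 0. Each later chain variable reads the value $x$ of its predecessor and at most one $E_i$.

The chain has $k$ *segments*. Segment $r$ contains, for $i=1,\dots,k$, a *triple* $(r,i)$ of variables with mechanisms
$$x\mapsto x-E_i \bmod 3,\qquad x\mapsto g_{r,i}(x),\qquad x\mapsto x+E_i\bmod 3 .$$
Here $g_{r,i}(0)=0$, $g_{r,i}(2)=2$, and $g_{r,i}(1)\in\{1,2\}$ is open. Each segment ends with a reset $x\mapsto\min(x,1)$.

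After the last segment come $k$ guards. Guard $i$ maps 0 to 0 and any other $x$ to $x+E_i\bmod3$. The target indicates whether the last guard is nonzero.

Call a triple a *fault* if $g_{r,i}(1)=2$. Other triples act as the identity. If $E_i=0$, a fault maps $1\mapsto2$ and fixes 0 and 2. If $E_i=1$, it maps $2\mapsto0$ and fixes 0 and 1.

**Answers.** Only the part of the chain after its last set variable matters. If no chain variable is set, regard the first as set to 0. If no $g_{r,i}$ lies in that part, the answer does not depend on the model.

The outer maps of a triple are bijections, and resets are known. Every other query is therefore equivalent to a run that enters the chain just before some triple, with a value determined by the query.

If at least two of the $E_i$ equal 1, the guards force the answer 0. If none does, the answer indicates whether the entering value is nonzero. Suppose exactly one root, $E_\ell$, equals 1. A run entering with 0 answers 0. A run entering with a nonzero value answers 0 exactly when it meets a fault $(r,\ell)$ and one of the following holds:

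- it has already met another fault in segment $r$;
- it entered in segment $r$ with value 2.

**Few classes.** Record the first fault of each segment, if there is one. For each $\ell$, also find the last segment $r$ in which $(r,\ell)$ is a fault but not the first fault. If it exists, record the fault $f_\ell$ immediately preceding $(r,\ell)$.

This record determines all answers with $E_\ell=1$. A run that meets $f_\ell$ answers 0. For any other run, the record identifies all faults $(r,\ell)$ ahead of it, and the first condition fails at each of them. The second condition can be read off the query. Hence
$$C\le(k+1)^k(k^2+1)^k\le(k+1)^{3k}.$$

**Many queries.** Let the truth have no faults, and let $P_{r,i}$ have the single fault $(r,i)$. A query separates these two only if $\ell=i$ and its run enters in segment $r$ with value 2. So each query eliminates at most one of the $k^2$ models $P_{r,i}$.

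All of them must be eliminated. Setting $E_i=1$ and setting the input of triple $(r,i)$ to 2 separates $P_{r,i}$ from the truth at cost 2. This proves Theorem 2.

For Corollary 2, use Theorem 1 with $s=3$, and Theorem 2 with the largest $k$ satisfying $(k+1)^{3k}\le C$. ∎

### A.6 Proof of Theorem 3(a)

Fix the truth $P$. A *probe* of a cell $(j,z)$ is a query $q$ starting at that cell with
$$A_P(q[j\leftarrow0])\ne A_P(q[j\leftarrow1]).$$
The cell is *visible* in $P$ if it has a probe. Two models that differ at a cell visible in one of them are separated by $q$, $q[j\leftarrow0]$ or $q[j\leftarrow1]$. Moreover, if $P'\sim_{t-1}P$, then $P'\not\sim_tP$ exactly when $e_t$ is visible in $P$ and $P'(e_t)\ne P(e_t)$. In that case every probe of $e_t$ separates them.

**Test paths.** The next two facts are a version of the test path lemma of Angluin et al. (2009). Take a probe $q$ of a given cell with the fewest free variables, $j=v_0<\dots<v_r=n$. The *slice* of a model at $v_i$ is its mechanism there, with the parents set by $q$ held fixed.

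*(i) The answer of $P$ to $q[v_0\leftarrow a_0,\dots,v_i\leftarrow a_i]$ is a nonconstant function of $a_i$ alone. The slices of $P$ at $v_1,\dots,v_r$ are nonconstant.*

Every $v_i$ takes different values under $q[j\leftarrow0]$ and $q[j\leftarrow1]$, since otherwise setting it would give a probe with fewer free variables. So the slices and the function are nonconstant.

Let $a_l$ be the first argument on which the function depends. If $l<i$, set $v_{l+1},\dots,v_i$ so that the function still depends on $a_l$. As $v_l$ still changes with $v_0$, this is a probe with fewer free variables, a contradiction.

*(ii) The cell is visible in every model whose slices at $v_1,\dots,v_r$ are nonconstant.*

We show inductively that some of $v_1,\dots,v_{i-1}$ can be set so that $v_i$ changes with $v_0$ in that model. This is trivial for $i=0$. For $i\ge1$, let $v_l$ be the first variable on which the slice at $v_i$ depends. Take the settings for $v_l$, and set $v_{l+1},\dots,v_{i-1}$ so that the slice still depends on $v_l$. The case $i=r$ gives a probe.

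**Selecting variables.** A *deviation* at $X_j$ is a nonempty set of its open cells that are visible in $P$. Scan $j=1,\dots,n$, holding a growing set of minimal probes. A deviation *cuts* a held probe if $X_j$ is free in that probe and flipping the deviation's cells makes the slice at $X_j$ constant.

If some deviation at $X_j$ cuts no held probe, select $X_j$ and that deviation. Then hold a minimal probe of one of its cells.

Suppose $\rho$ variables are selected. Flipping any subset of the selected deviations leaves the slices at $v_1,\dots,v_r$ of every held probe nonconstant. By (ii), all $\rho$ probed cells are visible in all these $2^\rho$ models. The models are therefore inequivalent, and $\rho\le\log_2C$.

**The certificate.** Run one probe for every visible cell of every selected variable. Also run $q[v_0\leftarrow0]$ and $q[v_0\leftarrow1]$ for each held probe. This takes at most $(2^d+2)\rho$ queries.

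Let $P'$ be inequivalent to $P$, take the least $t$ with $P'\not\sim_tP$, and let $e_t$ belong to $X_j$. If $X_j$ is selected, the probe of $e_t$ eliminates $P'$.

Otherwise, the visible cells of $X_j$ where the models differ form a deviation that cuts a held probe $q$, with $j=v_i$. By (i), all cells of this slice are visible in $P$, so the slice of $P'$ is constant. Thus $P'$ gives $v_i$ the same value under $q[v_0\leftarrow0]$ and $q[v_0\leftarrow1]$.

In both queries, set $v_1,\dots,v_i$ to their values in $P'$. This preserves the answers of $P'$, and the resulting queries lie in $\mathcal Q^{t-1}$. By (i), $P$ gives them equal answers, and hence so does $P'$. Since $P$ answers the two original queries differently, $P'$ is eliminated. ∎

### A.7 Proof of Theorem 3(b)

**Construction.** Call the $\Lambda=D^D$ leaves of a complete $D$-ary tree *lanes*. A *group* of level $i\in\{1,\dots,D\}$ is the set of lanes below a node of height $i$. Its $D$ children are groups of level $i-1$, or single lanes if $i=1$.

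For each level $i$ and lane $\ell$, take an unknown bit $b=b_{i,\ell}$ and two roots $\alpha=\alpha_{i,\ell}$ and $\beta=\beta_{i,\ell}$ of value 0. The gadget $(i,\ell)$ has input $x$ and four variables:
$$u=\begin{cases}x&\beta=1\\ \alpha&\beta=0\end{cases},\qquad v=\alpha\wedge x,\qquad z=u\wedge(v\vee b),\qquad x'=\begin{cases}z\wedge\neg v&\beta=1\\ z&\alpha=1,\ \beta=0\\ x&\alpha=\beta=0.\end{cases}$$
Its output is $x'$. Its only open cell is that of $z$ at $(u,v)=(1,0)$. It has three modes.

- *Idle* ($\alpha=\beta=0$). The output is $x$ unless it is set, and it never depends on $b$.
- *Pass* ($\alpha=1,\beta=0$). With its four variables free, the gadget outputs $x\vee b$. If $b=1$, the output is independent of $x$ whichever of them are set, because $u$ and $z$ are.
- *Key* ($\alpha=0,\beta=1$). With its four variables free, it outputs $x\wedge b$. If $b=0$, the output is independent of $x$ whichever of them are set. Indeed, $v$ is independent of $x$, and $z\wedge\neg v=0$ unless $z$ is set.

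Gadgets in pass or key mode are *active*. Chain all gadgets after a source root of value 0, in decreasing order of level, keeping each group consecutive. Between the last gadget and the target, enforce these rules on the roots:

1. No gadget has $\alpha=\beta=1$.
2. If $(i+1,\ell)$ is active, then $(i,\ell)$ is in pass mode.
3. Each group has at most one pass gadget and at most one key gadget at its level.
4. A group with a pass gadget has a key gadget.

The rules form a conjunction of clauses. For each clause, append a stage with input $x$ and variables $y_0=0,y_1,y_2,\dots$. Here $y_a=x$ if the $a$-th literal is true, and $y_a=y_{a-1}$ otherwise. The last $y_a$ is the stage's output.

With its variables free, a satisfied clause transmits $x$. A violated clause has output independent of $x$, whatever is set. So only queries obeying the rules can separate models. The in-degree is at most 5.

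**Few classes.** For each lane, record the least level at which its bit is 1, if any. Take two models with the same record and a query obeying the rules. Suppose their bits differ at some active gadget, and let $(i,\ell)$ be the one nearest the target.

Both models then have $b_{i',\ell}=1$ for some $i'<i$. By rule 2, the gadget $(i',\ell)$ is in pass mode, so it blocks everything upstream. The answers therefore agree, and $C\le(D+1)^\Lambda$.

**A hard subfamily.** Define the *candidates* of each group recursively. In a level-1 group, every lane is a candidate. In each group, choose one candidate as its *key*. At that level, the key gets bit 1 and the group's other lanes get bit 0. The candidates outside the child containing the key become candidates of the parent group.

A level-$i$ group has $N_i=D(D-1)^{i-1}$ candidates, spread evenly over its children. Number them from left to right, and call the number of the key the group's *index*. Every choice of indices defines a model.

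Because the spread is even, an index determines which child contains the key. Hence the indices of the lower-level groups containing a lane determine whether that lane is a candidate at level $i$, and its number.

Different index vectors give inequivalent models. Take a group of least level $i$ where they differ, and put its key in the first model in key mode. Then descend through the levels. Whenever $(i'+1,\ell)$ is active, put $(i',\ell)$ in pass mode, and put the key of its level-$i'$ group in key mode.

Inductively, the active lanes of each group are candidates lying in different children, so the rules hold. With the source set to 1, the first model answers 1 and the second answers 0.

**The adversary.** The adversary keeps a set of possible indices for each group. Asked whether an index equals a given number, it says yes only if that number is the last possibility. Otherwise it says no and removes the number.

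Given a query obeying the rules, it visits the groups that have active gadgets, starting from the target. By rule 4, each has a key gadget. At each group it asks whether the lane in key mode is the key.

- If so, the index was already fixed and the bit of any pass lane is 0. It moves to the next group.
- If not, it asks the same question about the pass lane, if there is one, and stops. The key gadget blocks everything upstream.

Either way, the bits obtained by the end of the visit determine the answer.

These questions are well defined. By rule 2, every lower-level group containing an active lane was visited earlier and has a fixed index. So the lane's number is known, or it is known not to be a candidate.

Each query removes at most two possibilities in total, and every combination of the remaining indices is consistent with all answers. The learner cannot stop until every index is fixed. Since $N_i\ge4$,
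$$T\ge\frac12\sum_{i=1}^D\frac{\Lambda}{D^i}(N_i-1)\ge\frac38\Lambda\sum_{i=1}^D\Big(1-\frac1D\Big)^{i-1}\ge\frac38\Big(1-\frac1e\Big)D\Lambda\ge\frac{D\Lambda}5 .$$

Thus $T/\log C=\Omega(D/\log D)$. The asymptotic form follows because $\log\log C=O(D\log D)$ and $C>T\to\infty$. ∎

### A.8 Proof of Proposition 1

Take a root $S$ of value 0, and put $K_0=S$ and $O_0=0$. For $i=1,\dots,m$, with unknown bits $b_i$, put
$$Y_i=S\wedge\neg(b_i\wedge K_{i-1}),\qquad K_i=K_{i-1}\wedge Y_i,\qquad L_i=S,\qquad O_i=\begin{cases}Y_i&L_i=1\\O_{i-1}&L_i=0.\end{cases}$$
The target is the conjunction of $O_m$ with $R-1$ further roots of value 0, computed by a chain of two-input gates. The observed state is all zeros. The only open cell of $Y_i$ is $(S,K_{i-1})=(1,1)$.

Under any query, the values of $S$ and the $L_i$ do not depend on $b$. The answer therefore depends on $b$ through at most one $Y_i$, and it separates $b=0$ from at most one unit vector.

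Set $S$ and the further roots to 1, and set $L_{i'}=0$ for all $i'\ne i$. This query costs $R$ and separates the $i$-th unit vector from 0 and from every other unit vector. So $C_R\ge m+1$, and the truth $b=0$ requires $m$ queries.

Conversely, a query of cost at most $R$ whose answer depends on $b$ must set $S$ and all further roots to 1. It can then set other variables only to 0. If $i$ is the least index with $b_i=1$, it follows that $K_i=\dots=K_m=0$, so no later open cell is read. The answer depends on $b$ only through this least index, or its absence. Hence $C_R=m+1$. ∎
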